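# WHEN DOES INCREMENTAL CONDITION ESTIMATION DETECT SINGULARITY IN GMRES?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brown and Walker proposed guarding GMRES against a singular or ill-conditioned matrix $A$ by applying incremental condition estimation (ICE) to the triangular factors that the method produces. We ask whether this safeguard can be trusted, assuming exact arithmetic. If $A$ is symmetric positive semidefinite, it can. ICE then overestimates the smallest singular value by at most the factor by which the residual has been reduced, and this is best possible. Moreover, the standard perturbation bound for the least-squares residual remains true with the estimate in place of the singular value. Neither symmetry nor semidefiniteness can be dropped: there are positive real, symmetric indefinite, and skew-symmetric singular systems on which the estimated condition number stays below 16 until breakdown, while the true one grows exponentially. In further examples, failure occurs with high probability for a Gaussian right-hand side, or survives all triangular perturbations of the factor up to a fixed norm. We also give an estimator with the same order of cost as ICE that is provably accurate for small singular values whenever $\mathcal N(A)=\mathcal N(A^T)$.

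**Key Words.** GMRES method, incremental condition estimation, singular or ill-conditioned linear systems, stopping criteria

**AMS(MOS) subject classification.** 65F10, 65F35

## 1. Introduction.

The GMRES method [13] approximates a solution of

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

by $x_k=x_0+z_k$, where $z_k$ minimizes the residual norm over $\mathcal K_k\equiv\operatorname{span}\{r_0,\dots,A^{k-1}r_0\}$ and $r_0=b-Ax_0$. As in [4], it *does not break down* at step $k$ if $\dim A(\mathcal K_k)=k$. In that case, let $B_k=(v_1,\dots,v_k)$ hold the orthonormal Arnoldi basis of $\mathcal K_k$. Then $z_k=B_ky_k$, where $y_k$ solves

$$\min_y\|r_0-AB_ky\|.\tag{1.2}$$

This problem is solved through a factorization $AB_k=Q_kR_k$, with $Q_k=(q_1,\dots,q_k)$ orthonormal and $R_k$ upper triangular. We denote the smallest singular value of $R_k$ by $\sigma_k$.

Brown and Walker [4] showed that if $\mathcal N(A)=\mathcal N(A^T)$ and (1.1) is inconsistent, then $\sigma_k$ must become small as the residual approaches the least-squares residual. They recommended monitoring $R_k$ with Bischof's incremental condition estimation (ICE) [1] and stopping when the estimate signals danger. Our question is whether the signal must come.

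ICE maintains a unit vector $d^{(k)}\in\mathbb R^k$ and the vector $u^{(k)}=R_k^{-T}d^{(k)}$. It starts from $d^{(1)}=1$ and sets $d^{(k)}=(s_kd^{(k-1)},c_k)$, choosing $s_k^2+c_k^2=1$ to maximize $\|u^{(k)}\|$. Its estimate of $\sigma_k$ is $\hat\sigma_k\equiv1/\|u^{(k)}\|$. Let $\gamma_k$ be the last diagonal entry of $R_k$, and let $\alpha_k$ be the inner product of the rest of the last column with $u^{(k-1)}/\|u^{(k-1)}\|$. Then

$$\|u^{(k)}\|=\Big\|L_k^{-1}\binom{s_k}{c_k}\Big\|,\qquad L_k\equiv\begin{pmatrix}\hat\sigma_{k-1}&0\\ \alpha_k&\gamma_k\end{pmatrix},\tag{1.3}$$

so $\hat\sigma_k$ is the smaller singular value of $L_k$. Hence $\sigma_k\le\hat\sigma_k\le\hat\sigma_{k-1}$, the estimate is exact for $k\le2$, and

$$(\hat\sigma_{k-1}^2-\hat\sigma_k^2)(\gamma_k^2-\hat\sigma_k^2)=\alpha_k^2\hat\sigma_k^2.\tag{1.4}$$

If $\alpha_k=0$, then ICE appends a zero to its vector when $|\gamma_k|>\hat\sigma_{k-1}$, and replaces the vector by $\pm e_k$ when $|\gamma_k|<\hat\sigma_{k-1}$. The estimates do not depend on the signs of the rows and columns of $R_k$. We study only the smallest singular value. The companion estimate of the largest never exceeds $\|A\|$, so the reported condition number is at most $\|A\|/\hat\sigma_k$.

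ICE has no guarantee for general triangular matrices, and its weakness on matrices with block structure is known [2]. Duff and Vömel [7] introduced a related estimator. Duintjer Tebbens and Tůma [8] compared the two, and Meurant and Tichý [10] applied the latter to the conjugate gradient method, assessing its accuracy experimentally. Morikuni and Rozložník [12] extended the analysis in [4] of $\sigma_k$ itself. We know of no earlier accuracy bound for ICE on the factors generated by a Krylov method.

There is reason to hope for one. If $\mathcal N(A)=\mathcal N(A^T)$ and $A$ is well-conditioned on its range, then $R_k$ has at most one small singular value (see §2). The following example shows that this is not enough.

*Example 1.1.* Let $n\ge4$, $x_0=0$, and $A=\operatorname{diag}(C,0)$, where $C$ has order $n-1$:

$$C=\begin{pmatrix}4&6&&&\\-3&8&&&\\&-6&12&&\\&&\ddots&\ddots&\\&&&-6&12\end{pmatrix},\qquad b=\big(8,\,3,\,\tfrac32,\,\tfrac34,\dots,3\cdot2^{3-n},\,4\big)^T.$$

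By Gershgorin's theorem, the eigenvalues of $(C+C^T)/2$ are at least $5/2$. Thus $A$ is positive real, in the sense that $A+A^T$ is positive semidefinite. Also $\|A\|<19$. The least-squares residual is $4e_n$, whose norm exceeds $0.4\|b\|$.

Since $Ab=50e_1$, we have $A(\mathcal K_k)=\operatorname{span}\{e_1,\dots,e_k\}$ for $k\le n-1$. The residual $r_k$ is therefore $b$ with its first $k$ entries set to zero. For $3\le k\le n-1$, this gives $Ar_{k-1}=144\cdot2^{-k}e_k$. As $r_{k-1}\in\mathcal K_k$ and $\|r_{k-1}\|>4$, we obtain $\sigma_k<36\cdot2^{-k}$.

Now $\mathcal K_2$ has the orthogonal basis $e_1,r_1$, with $\|r_1\|<6$. The images $4e_1-3e_2$ and $18e_1+24e_2$ are orthogonal and have norms 5 and 30. Hence $\hat\sigma_2=\sigma_2=5$ and $B_2d^{(2)}=\pm e_1$. Since $A^TAe_1=25e_1$, as long as ICE keeps this vector we have $\alpha_k=\pm5e_1^Tv_k=0$. Moreover, $6=|e_k^TAe_{k-1}|=|\gamma_k|\,|v_k^Te_{k-1}|\le|\gamma_k|$ for $k\ge3$, so ICE does keep it.

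Thus $\hat\sigma_k=5$ for $2\le k\le n-1$. *The reported condition number stays below 4 until breakdown, while the true one exceeds $2^{k-3}$.*

In §2, we prove that this cannot happen when $A$ is symmetric positive semidefinite. We also show that, for general $A$, the error of ICE nearly stops growing once the estimate is well below the second smallest singular value. In §3, we give alternatives to ICE with guarantees for wider classes of matrices. In §4, we construct failures that are symmetric, probable, or stable under perturbation.

Throughout, arithmetic is exact and unmarked norms are Euclidean or spectral. We write $r_k=b-Ax_k$ and $\rho_k=\|r_k\|$, denote the least-squares residual of (1.1) by $r_*$, and set $\mathcal K_0\equiv\{0\}$. Statements about step $k$ assume that GMRES does not break down at that step.

## 2. Theoretical discussion.

We take up three questions:

- How large can $\hat\sigma_k/\sigma_k$ be?
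- Can the ill-conditioning that ICE misses do harm?
- Once ICE has detected ill-conditioning, can it lose track again?

The first lemma holds for every $A$. It is a form of the familiar relation between the GMRES and Arnoldi residuals [3].

**LEMMA 2.1.** *For $j\le k$, put $p_j\equiv r_{j-1}/\rho_{j-1}^2$. Then $\mathcal K_j$ is the orthogonal sum of $\operatorname{span}\{p_j\}$ and $A(\mathcal K_{j-1})$. There are numbers $\mu_1=1/\rho_0,\mu_2,\dots,\mu_k$ such that $p_j=\sum_{i\le j}\mu_iv_i$ for every $j\le k$.*

*Proof.* The space $\mathcal K_j=\operatorname{span}\{r_0\}+A(\mathcal K_{j-1})$ has dimension $j$, and $r_{j-1}$ is the component of $r_0$ orthogonal to $A(\mathcal K_{j-1})$. This gives $r_{j-1}\ne0$, the first assertion, and $p_j^Tr_0=1$. It follows that $p_k-p_j$ is orthogonal to $r_0$ and to $A(\mathcal K_{j-1})$. Hence $p_j$ is the orthogonal projection of $p_k$ onto $\mathcal K_j$. □

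For semidefinite $A$, the inverse of $R_k$ has an explicit form with positive entries. The underlying recurrence (2.3) is that of the conjugate residual method [14].

**LEMMA 2.2.** *Let $A$ be symmetric positive semidefinite. For $j\le k$, the numbers*

$$\phi_j\equiv r_{j-1}^TAr_{j-1}/\rho_{j-1}^2,\qquad\delta_j\equiv(\rho_{j-1}^2-\rho_j^2)^{1/2}$$

*are positive. The signs of the $v_j$ and $q_j$ can be chosen so that every $\mu_j>0$ and, for all $d\in\mathbb R^k$,*

$$(R_k^{-T}d)_j=\delta_j\sum_{l\le j}\frac{\omega_l(d)}{\phi_l},\qquad\omega_l(d)\equiv\sum_{i\le l}\mu_id_i.\tag{2.1}$$

*Furthermore,*

$$\|z_k\|^2+\rho_k^2\|R_k^{-1}\|_F^2=\rho_0^2\,\|R_k^{-T}e_1\|^2.\tag{2.2}$$

*Proof.* Since $A$ is injective on $\mathcal K_k$, we have $Ar_{j-1}\ne0$, and so $\phi_j>0$. Since $r_j\perp Ar_{j-1}$, it follows that $r_j\ne r_{j-1}$. We may therefore choose the sign of $q_j$ so that $r_{j-1}-r_j=\delta_jq_j$ with $\delta_j>0$. For $j\ge2$, Lemma 2.1 gives $\mu_j^2=\rho_{j-1}^{-2}-\rho_{j-2}^{-2}>0$, and we choose the sign of $v_j$ to make $\mu_j>0$.

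The vector $Ap_j$ lies in $A(\mathcal K_j)$ and is orthogonal to $r_j$. By symmetry, it is also orthogonal to $\mathcal K_{j-1}$, which contains $q_1,\dots,q_{j-2}$ and $r_{j-2}$. Using $r_{j-1}^TAp_j=\phi_j$ to evaluate its two remaining components, we find

$$Ap_j=\phi_j\Big(\frac{q_j}{\delta_j}-\frac{q_{j-1}}{\delta_{j-1}}\Big),\tag{2.3}$$

where the last term is absent for $j=1$. Put $w_j=\sum_{l\le j}p_l/\phi_l$. Then $Aw_j=q_j/\delta_j$, so the $j$th column of $B_kR_k^{-1}$ is $\delta_jw_j$. Since $p_l^TB_kd=\omega_l(d)$, this proves (2.1).

Next put $t_l=\rho_{l-1}^2-\rho_k^2=\sum_{j=l}^k\delta_j^2$. From $Az_k=\sum_j\delta_jq_j$ we get $z_k=\sum_j\delta_j^2w_j=\sum_lt_lp_l/\phi_l$. Also,

$$\|R_k^{-1}\|_F^2=\sum_j\delta_j^2\|w_j\|^2,\qquad\rho_0^2\|R_k^{-T}e_1\|^2=\sum_j\delta_j^2\Big(\sum_{l\le j}\frac1{\phi_l}\Big)^2.$$

Expand each of the three terms of (2.2) as a symmetric double sum over $l$ and $m$. For $l\le m$ we have $p_l^Tp_m=\rho_{l-1}^{-2}$, so the respective coefficients of $1/(\phi_l\phi_m)$ are $t_lt_m/\rho_{l-1}^2$, $\rho_k^2t_m/\rho_{l-1}^2$, and $t_m$. The first two add up to the third. □

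To measure harm, we perturb the matrix in (1.2), as in the reasoning behind the stopping guideline of [4, §2]. For $E\in\mathbb R^{n\times k}$, let $\tilde r_k$ be the least-squares residual of $\min_y\|r_0-(AB_k+E)y\|$. The following bound is essentially due to Wedin [15].

**LEMMA 2.3.** *For every $A$ and $E$,*

$$\|\tilde r_k-r_k\|\le\|E\|\big(\|z_k\|^2+\rho_k^2/\sigma_k^2\big)^{1/2}\le\|E\|\,\rho_0/\sigma_k.$$

*Proof.* Let $P$ and $\tilde P$ be the orthogonal projectors onto the ranges of $AB_k$ and $AB_k+E$. Then $\tilde r_k-r_k=-\tilde Pr_k-(I-\tilde P)Ey_k$, and the two terms are orthogonal. The second has norm at most $\|E\|\|z_k\|$.

The first has norm at most $\|E\|\rho_k/\sigma_k$. This is trivial if $\|E\|\ge\sigma_k$. Otherwise the projectors have equal rank, so

$$\|\tilde P(I-P)\|=\|(I-\tilde P)P\|=\|(I-\tilde P)E(AB_k)^\dagger\|\le\|E\|/\sigma_k.$$

Finally, $\sigma_k^2\|z_k\|^2\le\|Az_k\|^2=\rho_0^2-\rho_k^2$. □

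We can now state the main positive result.

**THEOREM 2.4.** *Let $A$ be symmetric positive semidefinite, singular or not. Then*

$$\sigma_k\le\hat\sigma_k\le\frac{\|r_0\|}{\|r_{k-1}\|}\,\sigma_k,\tag{2.4}$$

*and, for every $E$,*

$$\|\tilde r_k-r_k\|\le\|E\|\,\|r_0\|/\hat\sigma_k.\tag{2.5}$$

*Proof.* Scale so that $\rho_0=1$, and choose signs as in Lemma 2.2. Put $f=R_k^{-T}e_1$, so that $f_j=\delta_j\sum_{l\le j}1/\phi_l$. We show that ICE does at least as well as the fixed vector $e_1$:

$$1/\hat\sigma_k\ge\|f\|.\tag{2.6}$$

This needs proof, because the greedy steps may leave $d^{(k)}$ with an arbitrarily small first entry.

Let $\xi_j$ be the last entry of $u^{(j)}$, and let $\Omega_j=\omega_j(d^{(j)})$. We claim that

$$\Omega_j\ge1,\qquad\xi_j\ge f_j,\qquad\hat\sigma_j^{-2}\ge\sum_{i\le j}f_i^2.\tag{2.7}$$

For $j=1$, these are equalities. Suppose they hold for $j-1$. By (2.1), the last entry of $R_j^{-T}(s\,d^{(j-1)},c)$ is $sa+c/\gamma_j$, where

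$$a=\delta_j\Big(\frac{\xi_{j-1}}{\delta_{j-1}}+\frac{\Omega_{j-1}}{\phi_j}\Big)\ge f_j,\qquad\frac1{\gamma_j}=\frac{\delta_j\mu_j}{\phi_j}.$$

ICE maximizes $s^2\hat\sigma_{j-1}^{-2}+(sa+c/\gamma_j)^2$ on the unit circle. The choice $(1,0)$ already gives the third inequality in (2.7).

This quadratic form has a matrix with positive entries, so we may take $s_j,c_j>0$. The eigenvector equations are

$$s_j\hat\sigma_{j-1}^{-2}+a\xi_j=s_j\hat\sigma_j^{-2},\qquad\xi_j/\gamma_j=c_j\hat\sigma_j^{-2}.\tag{2.8}$$

Drop the first term of the first equation and divide by the second. This yields

$$\frac{s_j}{c_j}\ge a\gamma_j\ge\frac{\Omega_{j-1}}{\mu_j}.$$

Consequently,

$$\xi_j=s_ja+\frac{c_j}{\gamma_j}\ge s_ja+\frac{c_j^2}{s_j}a=\frac a{s_j}\ge f_j,\qquad
\Omega_j=s_j\Omega_{j-1}+c_j\mu_j\ge\frac{\Omega_{j-1}}{s_j}\ge1.$$

This proves (2.7), and hence (2.6).

For any unit vector $d$ and $l\le k$, we have $|\omega_l(d)|\le\|p_l\|\le1/\rho_{k-1}$. So (2.1) gives $1/\sigma_k\le\|f\|/\rho_{k-1}$, which with (2.6) proves (2.4). Inequality (2.5) follows from Lemma 2.3, (2.2), and (2.6). □

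For an inconsistent system, the factor in (2.4) is at most $\|r_0\|/\|r_*\|$, whatever $n$, $k$, and the spectrum may be. The factor cannot be lowered.

**PROPOSITION 2.5.** *For every $\eta\in(0,1)$, there are singular symmetric positive semidefinite systems of order 4 with $\rho_2/\rho_0=\eta$ and $\hat\sigma_3/\sigma_3$ arbitrarily close to $1/\eta$.*

*Proof.* For small $\varepsilon>0$, prescribe

$$(\rho_0,\dots,\rho_3)=\big(1,\sqrt{\eta^2+\varepsilon^2},\,\eta,\,\eta/2\big),\qquad(\phi_1,\phi_2,\phi_3)=(1,1,\varepsilon),$$

and define $\delta_j$ as in Lemma 2.2. Put

$$r_j=\rho_3e_4+\sum_{i=j+1}^3\delta_ie_i,\qquad h_j=\frac{e_j}{\delta_j}-\frac{e_{j-1}}{\delta_{j-1}},\qquad A=\sum_{j=1}^3\phi_j\rho_{j-1}^2h_jh_j^T,$$

with $h_1=e_1/\delta_1$. The product $h_j^Tr_{i-1}$ is 1 if $i=j$ and 0 otherwise, so $Ar_{j-1}=\phi_j\rho_{j-1}^2h_j$. By induction, $A(\mathcal K_j)=\operatorname{span}\{e_1,\dots,e_j\}$. Thus the $r_j$ are the GMRES residuals, and the $\phi_j$ have the prescribed values.

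As $\varepsilon\to0$, (2.1) gives

$$R_2^{-T}\to\operatorname{diag}\big(\sqrt{1-\eta^2},0\big),\qquad\varepsilon R_3^{-T}\to\delta_3\,e_3\big(1,\sqrt{\eta^{-2}-1},0\big).$$

Hence $d^{(2)}\to e_1$ and $\varepsilon/\hat\sigma_3\to\delta_3$, whereas $\varepsilon/\sigma_3\to\delta_3/\eta$. □

Thus ICE can be wrong by an arbitrarily large factor even in the semidefinite case. By (2.5), however, what it misses does not affect the bound of Lemma 2.3. This gives a rigorous counterpart of the heuristic stopping guideline in [4].

**COROLLARY 2.6.** *Let $A$ be symmetric positive semidefinite with smallest nonzero eigenvalue $g$, and let $\tau>0$. Suppose $k\ge1$ is the last step before breakdown at which $\hat\sigma_k\ge\tau$. Then, for every $E$,*

$$\|\tilde r_k-r_*\|\le\Big(\frac{\|E\|}\tau+\frac\tau g\Big)\|r_0\|.$$

*In particular, if $\|E\|\le\varepsilon$ and $\tau=\sqrt{\varepsilon g}$, then $\|\tilde r_k-r_*\|\le2\sqrt{\varepsilon/g}\,\|r_0\|$.*

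*Proof.* By (2.5), it suffices to show that $\|r_k-r_*\|\le\tau\rho_0/g$. If GMRES breaks down at step $k+1$, then $r_k=r_*$ by [4, Thm. 2.4], which says that when $\mathcal N(A)=\mathcal N(A^T)$ a least-squares solution is reached before breakdown.

Otherwise $\sigma_{k+1}\le\hat\sigma_{k+1}<\tau$. Consider $v=\pi(A)r_0\in\mathcal K_{k+1}$, where $\pi$ is a polynomial of degree at most $k$. Its component in $\mathcal N(A)$ is $\pi(0)r_*$. By the minimal residual property, its component in $\mathcal R(A)$ has norm at least $|\pi(0)|\,\|r_k-r_*\|$. Hence $\|Av\|\ge g\|v\|\,\|r_k-r_*\|/\rho_k$, and so $\|r_k-r_*\|\le\sigma_{k+1}\rho_k/g$. □

Compare Example 1.1, where this rule runs to $k=n-1$ for every $\tau\le5$. Let $w$ be a unit right singular vector of $R_k$ for $\sigma_k$, and take $E=(\sigma_kr_*/\|r_*\|-AB_kw)w^T$. Then $\|E\|<72\cdot2^{-k}$, yet $\tilde r_k\perp r_*$, so that $\|\tilde r_k-r_*\|>0.4\|r_0\|$.

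The last result of this section requires no symmetry. Suppose $g\equiv\min\{\|Az\|:z\in\mathcal R(A),\ \|z\|=1\}$ is positive. Since $A(\mathcal K_{k-1})\subseteq\mathcal R(A)$ has codimension one in $\mathcal K_k$, all singular values of $R_k$ but the smallest are at least $g$. The same conclusion holds with $g$ equal to the second smallest singular value of $A$, which covers nearly singular matrices.

**THEOREM 2.7.** *Suppose all singular values of $R_k$ but the smallest are at least $g>0$. If $\hat\sigma_j\le g/3$ for some $j\le k$, then*

$$\hat\sigma_k/\sigma_k\le2\,\hat\sigma_j/\sigma_j.$$

*Proof.* By interlacing, the hypothesis on the singular values holds for every $R_i$ with $i\le k$. Put $\theta=\hat\sigma_j/g$.

The matrix $L_i$ represents $R_i^T$ on a two-dimensional subspace, so $\|L_i\|\ge g$. The vector $(s_i,c_i)$ is an eigenvector of $L_iL_i^T$ for $\hat\sigma_i^2$. Evaluating the $(1,1)$ entry of this matrix gives $\hat\sigma_{i-1}^2\ge s_i^2\hat\sigma_i^2+(1-s_i^2)g^2$. Therefore

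$$\prod_{i=j+1}^ks_i^2\ge\prod_{i=j+1}^k\frac{g^2-\hat\sigma_{i-1}^2}{g^2-\hat\sigma_i^2}\ge1-\theta^2.$$

Let $w$ and $w'$ be unit right singular vectors of $R_j$ and $R_k$ for $\sigma_j$ and $\sigma_k$. From $\hat\sigma_j^{-2}\le(w^Td^{(j)})^2\sigma_j^{-2}+g^{-2}$ we get $|w^Td^{(j)}|\ge(1-\theta^2)^{1/2}\sigma_j/\hat\sigma_j$. After padding $w$ with zeros, it follows that

$$|w^Td^{(k)}|\ge(1-\theta^2)\,\sigma_j/\hat\sigma_j.$$

Since $\|R_kw\|=\sigma_j$, the component of $w$ orthogonal to $w'$ has norm at most $\sigma_j/g=\theta\sigma_j/\hat\sigma_j$. Hence

$$\sigma_k/\hat\sigma_k\ge|w'^Td^{(k)}|\ge(1-\theta-\theta^2)\,\sigma_j/\hat\sigma_j\ge\tfrac12\,\sigma_j/\hat\sigma_j.\qquad\square$$

## 3. Practical detection of (near) singularity.

A random vector $d$ gives a probabilistic estimate for any triangular matrix [5], and inverse iteration is available at $O(k^2)$ operations per step. We describe two deterministic estimators that cost at most $O(k)$ operations per step. Each solves $R_k^Tu=d$ for a vector $d$ whose earlier entries never change, so it needs only one new row of forward substitution at each step.

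The first simply omits the optimization in ICE. Put $\bar\sigma_k\equiv1/\|R_k^{-T}e_1\|$. In the following case $R_k$ is banded, and the cost is $O(1)$ per step.

**PROPOSITION 3.1.** *If $A$ is symmetric, possibly indefinite, or skew-symmetric, then (2.2) holds. Consequently, $\bar\sigma_k\ge\sigma_k$ and $\|\tilde r_k-r_k\|\le\|E\|\,\|r_0\|/\bar\sigma_k$ for every $E$.*

*Proof.* Take $\rho_0=1$, and let $H$ be the $(k+1)\times k$ Hessenberg matrix of the Arnoldi process. For symmetric $A$, it is the leading part of a symmetric tridiagonal matrix. Since $R_k^TR_k=H^TH$, each term of (2.2) is a rational function of the free entries of $H$, with denominator a power of $\det H^TH$.

By Lemma 2.2, the identity holds on the nonempty open set of $H$ that come from positive definite tridiagonal matrices with positive subdiagonal. It therefore holds whenever $H$ has full rank.

For skew-symmetric $A$, the matrix $H$ is tridiagonal with zero diagonal. Changing signs of rows and columns reduces it to the symmetric form without changing any term of (2.2). The perturbation bound follows from Lemma 2.3. □

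The second estimator uses the direction of the current residual. By Lemma 2.1, its coordinates $\mu^{(k)}\equiv(\mu_1,\dots,\mu_k)^T$ have the required nesting. Since $p_{j+1}\perp Av_j$, they are obtained from the Arnoldi coefficients $h_{ij}$ by

$$\mu_1=1/\|r_0\|,\qquad\mu_{j+1}=-\frac1{h_{j+1,j}}\sum_{i\le j}h_{ij}\mu_i.$$

Put

$$\check\sigma_k\equiv\|\mu^{(k)}\|\,/\,\|R_k^{-T}\mu^{(k)}\|\ge\sigma_k.$$

The product $\check\sigma_k\rho_{k-1}$ is the least value of $\|Ar\|$ over $r\in r_0+A(\mathcal K_{k-1})$. This is the quantity minimized by MINARES [11] and RSMAR [6]; here it serves only as a monitor for GMRES.

**THEOREM 3.2.** *Let $k\ge2$ and $\|A-A_0\|\le\varepsilon$, where $A_0$ has smallest nonzero singular value $g$. Let $\chi$ be the maximum of $x^Ty$ over $x\in\mathcal N(A_0)$ and $y\in\mathcal R(A_0)$ of norm at most one. Then*

$$\Big(1-\frac{\sigma_k^2}{\check\sigma_k^2}\Big)^{1/2}\le\chi+\frac{\sigma_k+\varepsilon}g+\frac\varepsilon{\sigma_{k-1}}.\tag{3.1}$$

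*In particular, if $\mathcal N(A)=\mathcal N(A^T)$ and $g$ is the smallest nonzero singular value of $A$, then*

$$\sigma_k^{-2}-g^{-2}\le\check\sigma_k^{-2}\le\sigma_k^{-2}.\tag{3.2}$$

*Proof.* Let $v\in\mathcal K_k$ be a unit vector with $\|Av\|=\sigma_k$. By Lemma 2.1,

$$v=t\,r_{k-1}/\rho_{k-1}+\sqrt{1-t^2}\,Aw,\qquad w\in\mathcal K_{k-1},\quad\|Aw\|=1.$$

The singular value decomposition of $R_k$ gives $1/\check\sigma_k\ge|t|/\sigma_k$. So the left side of (3.1) is at most $\sqrt{1-t^2}=v^TAw$.

Split $v=v'+v''$ orthogonally, with $v'\in\mathcal N(A_0)$. Then $g\|v''\|\le\|A_0v\|\le\sigma_k+\varepsilon$. Split $Aw=a'+a''$ orthogonally, with $a'\in\mathcal R(A_0)$. Then $\|a''\|\le\varepsilon\|w\|\le\varepsilon/\sigma_{k-1}$. Now (3.1) follows from

$$v^TAw=v'^Ta'+v''^TAw+v'^Ta''.$$

For (3.2), take $A_0=A$, so that $\chi=\varepsilon=0$. □

By (3.2), the relative error of $\check\sigma_k$ is $O(\sigma_k^2/g^2)$ when $\sigma_k\ll g$. This applies to Example 1.1 and to all the examples of §4. Note also that $\chi<1$ exactly when $\mathcal N(A_0)\cap\mathcal R(A_0)=\{0\}$. In that case, (3.1) bounds $\check\sigma_k/\sigma_k$ throughout the range $\varepsilon\ll\sigma_k\ll g$.

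## 4. Further examples.

Example 1.1 shows that symmetry cannot be dropped from Theorem 2.4. We now show that semidefiniteness cannot be dropped either. We then show that failure requires neither a carefully chosen right-hand side nor exact zeros in $R_k$. Throughout, $x_0=0$.

The first example is a variable-coefficient version of the matrix in [4, Experiment 4.1]. It makes GMRES generate the kind of block structure discussed in [2].

**THEOREM 4.1.** *Let $n=2m+1$ with $m\ge5$, and let $b=e_1$. Let $A$ be the symmetric or the skew-symmetric tridiagonal matrix with zero diagonal and subdiagonal*

$$(\beta_1,\dots,\beta_{2m})=(3,1,4,12,4,1,\,2,4,\,2,4,\dots,2,4).$$

*Then the nonzero singular values of $A$ lie in $(1,16]$, and $\|r_*\|>1/6$. GMRES does not break down before step $n$, and*

$$\hat\sigma_k>1,\qquad\sigma_k\le32\cdot2^{-k/2}\qquad(k\le n-1).$$

*Proof.* The subdiagonal has no zeros, so there is no breakdown before step $n$, and $v_j=e_j$. Row and column sums give $\|A\|\le16$.

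The squares of the nonzero singular values of $A$ are the eigenvalues of the Gram matrix $G$ of its even columns. Up to signs, $G$ is tridiagonal with diagonal $(10,160,17,20,20,\dots)$ and off-diagonal $(4,48,2,8,8,\dots)$. The first pivot of $G-I$ is 9, the next three exceed 157, 1, and 15, and all later ones exceed 8. So $G-I$ is positive definite.

The null vector $\nu$ of $A$ is supported on the odd indices, with $|\nu_{j+2}|=|\nu_j|\beta_j/\beta_{j+1}$. Its nonzero entries have moduli $1,3,1,4,2,1,\frac12,\dots$. Thus $\|\nu\|^2<33$, and $\|r_*\|=1/\|\nu\|>1/6$.

Truncating $\nu$ after an odd index $k<n$ gives a vector in $\mathcal K_k$ whose image has norm $\beta_k|\nu_k|$. Hence $\sigma_k\le2^{(9-k)/2}$ for odd $k\ge7$. The bound on $\sigma_k$ follows, since $\sigma_k$ is nonincreasing and $\sigma_1=3$.

Odd and even columns of $A$ are orthogonal, so $R_k$ splits into an odd and an even part. Up to signs, the odd part is bidiagonal, with diagonal $\beta_1,\beta_3,\dots$ and superdiagonal $\beta_2,\beta_4,\dots$. The even part is a Cholesky factor of a leading block of $G$, whence

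$$\gamma_2^2=10,\qquad\gamma_4^2=792/5,\qquad\gamma_6^2=27/11.$$

As long as $u^{(k-1)}$ is supported on indices of one parity, $\alpha_k=0$ at steps of the other parity. We follow the steps.

ICE keeps its vector at step 2, since $\gamma_2^2>9$. At step 3, it is exact for the block $\left(\begin{smallmatrix}3&1\\0&4\end{smallmatrix}\right)$. So $\hat\sigma_3^2=8$, and the nonzero entries of $u^{(3)}/\|u^{(3)}\|$ have moduli $2/\sqrt5$ and $1/\sqrt5$. It keeps this vector at step 4.

At step 5, (1.4) shows that $\hat\sigma_5^2$ is the smaller root of $(8-t)(16-t)=144t/5$. This root exceeds $5/2>\gamma_6^2$. At step 6, therefore, ICE replaces its vector by $\pm e_6$.

It never returns to the odd part, because $\gamma_k^2=4>\gamma_6^2\ge\hat\sigma_{k-1}^2$ for odd $k\ge7$. Since the even part has all singular values greater than 1, we have $\hat\sigma_k>1$ for $k\ge6$. By monotonicity this holds for all $k$. □

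**THEOREM 4.2.** *There are constants $c,C>0$ with the following property. For each $m\ge5$, there is a skew-symmetric matrix of order at most $m^4+2m+2$, with nonzero singular values in $(1,16]$, such that for a standard Gaussian $b$, with probability at least $1-Ce^{-cm}$, we have $\|r_*\|>\|b\|/6$, there is no breakdown before step $2m+1$, and*

$$\hat\sigma_k>1,\qquad\sigma_k\le C(4/5)^k\qquad(k\le2m).$$

*Proof.* Constants in this proof are independent of $m$. Let $A$ be the skew-symmetric matrix of Theorem 4.1. Its eigenvalues are simple; call them $\lambda_0=0$ and $\pm i\lambda_1,\dots,\pm i\lambda_m$. Let $w_l$ be the squared norm of the projection of $e_1$ onto the corresponding real invariant line or plane.

We first show that $w_l\ge c/m^3$. We know that $w_0>1/33$. For $l\ge1$, we have $w_l=2/\|x\|^2$, where $x$ is the eigenvector of the symmetric version of $A$ for $\lambda_l\in(1,16]$, scaled so that $x_1=1$. The three-term recurrence bounds $x_1,\dots,x_{10}$ by a constant. Applying it twice gives, for even $j$ with $10\le j\le2m$,

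$$x_{j-2}+x_{j+2}=2\zeta x_j,\qquad\zeta=(\lambda_l^2-20)/16,\quad x_{2m+2}=0.$$

If $|\zeta|\le1$, solutions of this Chebyshev recurrence grow at most linearly. If $|\zeta|>1$, backward induction gives $|x_{j-2}|\ge|x_j|$. In either case, the even entries are $O(m)$. So are the odd entries, since $\lambda_lx_j=\beta_{j-1}x_{j-1}+\beta_jx_{j+1}$. Thus $\|x\|^2=O(m^3)$.

Let $\mathcal A$ be block diagonal, with $\lceil m^4w_l/2\rceil$ copies of $\lambda_l\left(\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right)$ for each $l=0,\dots,m$. The squared norm $w_l'$ of the part of $b$ in the $l$th group is chi-squared, with between $m^4w_l\ge cm$ and $m^4w_l+2$ degrees of freedom. Fix a small $\varepsilon>0$. By the standard tail bound and a union bound, with probability at least $1-Ce^{-cm}$ all ratios $w_l'/(m^4w_l)$ lie in $I_\varepsilon\equiv[(1+\varepsilon)^{-1},1+\varepsilon]$. Assume this event.

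The Arnoldi process reduces $(\mathcal A,b)$ to a skew-symmetric tridiagonal matrix of order $2m+1$ with the same eigenvalues as $A$. Its subdiagonal entries $\beta_j'$ satisfy

$$(\|b\|\beta_1'\cdots\beta_j')^2=\min_\pi\sum_lw_l'\,|\pi(i\lambda_l)|^2,$$

where $\pi$ ranges over the real monic polynomials of degree $j$. Comparison with the same formula for $(A,e_1)$ shows that $\beta_j'/\beta_j\in I_\varepsilon$ for every $j\le2m$.

The decisions of ICE in the preceding proof rest on three strict inequalities that depend continuously on $\beta_1,\dots,\beta_6$, together with $\beta_j>|\gamma_6|$ for odd $j\ge7$. These persist for a sufficiently small $\varepsilon$ independent of $m$. The eigenvalues are unchanged, so again $\hat\sigma_k>1$. For small $\varepsilon$, we also have $\beta_j'/\beta_{j+1}'\le(4/5)^2$ for odd $j\ge7$, and $w_0'/\|b\|^2>1/36$. The remaining assertions follow as before. □

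The examples so far rely on certain $\alpha_k$ being exactly zero, which rounding errors might disturb. The last one does not.

**THEOREM 4.3.** *There are constants $c,C>0$ with the following property. For each even $n\ge4$, there is an $n\times n$ matrix $A$ with $\mathcal N(A)=\mathcal N(A^T)$ and nonzero singular values in $[c,33]$ such that, for $b=e_1$, we have $\|r_*\|\ge c$, there is no breakdown before step $n$, and*

$$\sigma_k\le C\,3^{-k/2}\qquad(k\le n-1).$$

*Nevertheless, for every $k\le n-1$ and every upper triangular $F$ with $\|F\|\le10^{-4}$, ICE applied to $R_k+F$ returns an estimate greater than $0.99$.*

*Proof.* Put $\varepsilon=10^{-4}$. In dimension $n-1$, let $N_1$ and $N_2$ be the sums of $e_je_{j+1}^T$ over odd and even $j$, respectively, so that $N_1^2=N_2^2=0$. Define

$$T=\tfrac12I+\tfrac32(I+4N_1)(I+4N_2).$$

This matrix has diagonal entries 2, superdiagonal entries 6, and entries 24 in the positions $(j,j+2)$ with $j$ odd. We have

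$$\|T\|\le32,\qquad\|(T-\tfrac12I)^{-1}\|=\tfrac23\|(I-4N_2)(I-4N_1)\|\le50/3.\tag{4.1}$$

Let $W$ consist of the first $n-1$ rows of $\left(\begin{smallmatrix}1&\varepsilon e_1^T\\0&T\end{smallmatrix}\right)$. Its null space is spanned by

$$\nu=\big(-\varepsilon,\,1,\,1,\,-\tfrac13,\,-\tfrac13,\,\tfrac19,\,\tfrac19,\dots\big)^T.$$

Deleting the second column of $W$ leaves the direct sum of 1 and a block lower bidiagonal matrix. The latter has diagonal blocks $D=\left(\begin{smallmatrix}6&24\\2&6\end{smallmatrix}\right)$ and subdiagonal blocks $D'=\left(\begin{smallmatrix}0&2\\0&0\end{smallmatrix}\right)$. Since $D^{-1}D'$ has spectral radius $1/3$, its inverse is bounded independently of $n$. So the singular values of $W$ lie in $[c,33]$.

We realize $W$ in the spirit of the constructions in [9]. Since $\nu_1\ne0$, there are orthonormal $q_1,\dots,q_{n-1}$ with

$$\operatorname{span}\{q_1,\dots,q_j\}=\nu^\perp\cap\operatorname{span}\{e_1,\dots,e_{j+1}\},$$

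and the $(j+1)$st entry of $q_j$ is nonzero. Set $A=(q_1,\dots,q_{n-1})W$. This is an unreduced Hessenberg matrix with $\mathcal N(A)=\mathcal N(A^T)=\operatorname{span}\{\nu\}$, and its nonzero singular values are those of $W$. For $b=e_1$, the factor $R_k$ is the leading $k\times k$ block of $W$, up to signs, and $\|r_*\|=\varepsilon/\|\nu\|>\varepsilon/2$. Truncating $\nu$ gives the bound on $\sigma_k$.

Now let $\hat\sigma_j,\gamma_j,\alpha_j$ refer to $R_k+F$. For $j\ge2$, we have $\hat\sigma_j\le1+\varepsilon<2-\varepsilon\le\gamma_j$, so $s_j\ne0$. After scaling, the $u^{(j)}$ are therefore leading sections of a single vector $u$ with $u_1=1$. The second equation in (2.8), which is valid for any triangular matrix, becomes

$$\big((R_k+F)^Tu\big)_j=(\hat\sigma_j^2/\gamma_j)\,u_j\qquad(j\ge2).\tag{4.2}$$

Thus ICE performs forward substitution with a shifted diagonal. We show that the shift stays near $\frac12$, where (4.1) prevents growth.

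Clearly $\hat\sigma_1^2\ge0.99$. Suppose $\hat\sigma_j^2\ge0.99$. Then $|\hat\sigma_i^2/\gamma_i-\frac12|<0.006$ for $2\le i\le j$. By (4.2), the vector $u'=(u_2,\dots,u_j)^T$ solves a system whose right-hand side has norm at most $2\varepsilon$. The matrix of this system is within $0.006+\varepsilon<0.01$ of a leading block of $(T-\frac12I)^T$. So (4.1) gives $\|u'\|\le2\varepsilon/(0.06-0.01)=40\varepsilon$. It follows that

$$\hat\sigma_j^2\ge\frac{(1-\varepsilon)^2}{1+(40\varepsilon)^2}>0.999,\qquad|\alpha_{j+1}|\le2\varepsilon+33\cdot40\varepsilon<0.14.$$

By (1.4), $\hat\sigma_j^2-\hat\sigma_{j+1}^2<(0.14)^2(1.001)/2.99<0.007$. Hence $\hat\sigma_{j+1}^2\ge0.99$, which completes the induction. □

## 5. Summary discussion.

The reliability of ICE within GMRES depends on more than the condition $\mathcal N(A)=\mathcal N(A^T)$. In §2, we show that for symmetric positive semidefinite $A$, the ICE estimate is within the sharp factor $\|r_0\|/\|r_{k-1}\|$ of $\sigma_k$. It can replace $\sigma_k$ in the perturbation bound for the residual of (1.2), and it yields a stopping rule with a proven accuracy. When $R_k$ has only one small singular value, the ratio $\hat\sigma_k/\sigma_k$ can at most double after the estimate falls below a third of a lower bound for the others.

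Example 1.1 and §4 show that outside the semidefinite class, the estimate may give no warning before breakdown, even though $A$ is well-conditioned on its range. These examples are constructed, and we do not claim that failure is common in applications. Nor is our perturbation model a rounding error analysis of a particular implementation.

The estimator $\check\sigma_k$ of §3 has the same order of cost as ICE and is accurate for small $\sigma_k$ whenever $\mathcal N(A)=\mathcal N(A^T)$. Since both estimates are upper bounds for $\sigma_k$, an existing code can use the smaller of the two and keep the guarantees of both.
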